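# Exact View Thresholds and PAC-Bayesian Bounds for Unsupervised Risk Estimation with Dependent Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many conditionally dependent views are needed to estimate a risk without labels. Steinhardt and Liang (2016) showed that three conditionally independent views suffice, and asked how this number changes with the degree of dependence. Suppose that, given the label, the views have an unknown dependency graph of maximum degree $\Delta$. Firstly, we prove that, for any number of classes, the necessary and sufficient number of views is $4\Delta+3$ for even $\Delta$ and $4\Delta+1$ for odd $\Delta$. For losses whose terms involve $r$ views, it is the larger of this number and $(2\Delta-3)r+5$. Then, we give a polynomial-time estimator for additive losses that works at the exact threshold and tolerates weak dependence outside the graph. Finally, we derive a multi-view PAC-Bayesian bound on the target risk in which no term depends on target labels.

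## 1 Introduction

A predictor is often deployed on a target distribution for which no labels are available. Bounds from domain adaptation compare its target risk with its source risk. These bounds contain a term that depends on the target labels. Without structural assumptions, such a term can be neither estimated nor removed.

Multiple views can supply the missing structure. Hennequin et al. [11] write the Gibbs risk of a multi-view vote in terms of two averages over *pairs of views*: a disagreement, which unlabeled data reveal, and a joint error, which they do not. Steinhardt and Liang [20] show that the whole risk can be recovered from three views that are independent given the label. In their closing discussion, they ask whether the risk can still be estimated when the views are not completely independent, and how the degree of dependence affects the number of views required. The question arises whenever sensors, annotators or labeling rules share errors in ways that are not known in advance.

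**Contribution.** We answer this question exactly when the degree of dependence is the maximum degree of an unknown dependency graph. Like [11], we measure, on unlabeled target data, the agreement of every pair of views. We keep these agreements separate instead of averaging them. A pair of independent views gives a correct equation on the unknown accuracies, a dependent pair may give a wrong one, and we do not know which pairs are which. We first find the exact number of views at which this ambiguity disappears (Theorem 4). Next, we reach that number in polynomial time (Theorem 5), and we treat known graphs and Markov networks. Finally, we obtain a PAC-Bayesian bound on the target risk that is computed from unlabeled data (Theorem 7).

## 2 Related Works

This section fixes the notation. It then recalls the PAC-Bayesian results on which we build, and the earlier work on risk estimation without labels.

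### 2.1 Notation and Assumptions

An input $x=(x^1,\dots,x^V)$ has $V$ views, with values in arbitrary measurable spaces. Its label is $y\in[k]=\{1,\dots,k\}$, with $k\ge2$. The target distribution is $P$, and the learner receives only an i.i.d. sample $x_1,\dots,x_m$ from the marginal $P_{\mathcal X}$. We write $p_j=P(y=j)$ and $D=\mathrm{diag}(p)$. For $T\subseteq[V]$, we denote by $P_j^T$ the law of $x^T=(x^v)_{v\in T}$ given $y=j$. Norms are Euclidean or Frobenius norms.

Each view has a known feature map $\phi_v$, with values in the unit ball of $\mathbb R^k$. A typical example is the score vector of a model trained on a source domain. Let $M_v$ be the $k\times k$ matrix whose $j$-th column is $\mathbb E[\phi_v(x^v)\mid y=j]$. As in [20], we assume that $P$ is *non-degenerate*: every $p_j$ is positive and every $M_v$ is invertible. We call $P$ *$\gamma$-conditioned* if all the $p_j$ and all singular values of the $M_v$ are at least $\gamma$.

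A *loss of order $r$* has the form
$$L(x,y)=A(x)+\sum_{|T|\le r}f_T(x^T,y),$$
with bounded terms. Order one is the additive setting of [20]. Unlabeled data cannot detect a renaming of the classes, so the quantity to estimate is the *optimistic risk* of [20],
$$\tilde{\mathcal R}_P(L)=\min_\sigma\ \mathbb E_P\,L(x,\sigma(y)),$$
where $\sigma$ ranges over the permutations of $[k]$. We write $P^\sigma$ for the law of $(x,\sigma(y))$.

### 2.2 Simple PAC-Bayesian Bounds

We use the following form of McAllester's theorem.

**Theorem 1 (McAllester [17]; Maurer [15]).** *Let $(\ell_h)_h$ be a family of $[0,1]$-valued functions, $\mathcal P$ a prior on $h$, and $m\ge8$. With probability at least $1-\delta$, for every posterior $\mathcal Q$,*
$$\Big|\mathop{\mathbb E}_{h\sim\mathcal Q}\Big[\mathbb E\,\ell_h(x)-\frac1m\sum_{i=1}^m\ell_h(x_i)\Big]\Big|\le\sqrt{\frac{D_{\rm KL}(\mathcal Q\|\mathcal P)+\ln(2\sqrt m/\delta)}{2m}}.$$

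### 2.3 Analysis of Multi-view Domain Adaptation Bounds

In the two-level model of Goyal et al. [9], view $v$ carries a set $\mathcal H_v$ of voters, a prior $\mathcal P_v$ and a posterior $\mathcal Q_v$. The set of views carries a hyper-prior $\pi$ and a hyper-posterior $\rho$. For a loss $\ell$ with values in $[0,1]$, the Gibbs risk and the complexity term are
$$\mathcal R_P(G_\rho)=\mathop{\mathbb E}_{v\sim\rho}\ \mathop{\mathbb E}_{h\sim\mathcal Q_v}\mathbb E_P\,\ell(h(x^v),y),\qquad \mathcal K=\mathop{\mathbb E}_{v\sim\rho}D_{\rm KL}(\mathcal Q_v\|\mathcal P_v)+D_{\rm KL}(\rho\|\pi).$$

Consider binary voters with the 0-1 loss, and draw two pairs $(v,h)$ and $(v',h')$ independently. Let $d_P(\rho)$ be the probability that the two voters disagree, and $e_P(\rho)$ the probability that both err. Let $B_\rho$ be the weighted majority vote. By [13, 9],
$$\mathcal R_P(G_\rho)=\tfrac12d_P(\rho)+e_P(\rho),\qquad \mathcal R_P(B_\rho)\le1-\frac{(1-2\mathcal R_P(G_\rho))^2}{1-2d_P(\rho)},\tag{1}$$
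where the inequality requires $\mathcal R_P(G_\rho)<1/2$. The identity leads to a multi-view version of the bound of Germain et al. [8].

**Theorem 2 (Hennequin et al. [11]).** *For a source distribution $Q$, with $\lambda_\rho=|e_P(\rho)-e_Q(\rho)|$,*
$$\mathcal R_P(G_\rho)\le\mathcal R_Q(G_\rho)+\tfrac12|d_P(\rho)-d_Q(\rho)|+\lambda_\rho.$$

The disagreements are estimated by a PAC-Bayesian bound on pairs, at the price $2\mathcal K$. The term $\lambda_\rho$ is left unestimated.

### 2.4 Analysis of Risk Estimation without Labels

Three independent views identify a latent class model, by Kruskal's theorem [12, 1]. Spectral methods make this effective [4, 3], and give the following result.

**Theorem 3 (Steinhardt and Liang [20]).** *If $P$ is $\gamma$-conditioned and has three views that are independent given $y$, then $p$ and the $M_v$ can be estimated to error $\epsilon$, up to a permutation of the classes, with probability $1-\delta$ from $\mathrm{poly}(k,1/\gamma)\ln(2/\delta)/\epsilon^2$ unlabeled examples.*

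Dependent views with a *known* graph are treated in [19, 7]. For an unknown graph, the closest results give sufficient conditions in particular models.

- Chen et al. [5] take a median over triples of views. They work in a binary Ising model with known class balance, where each view depends on at most one other.
- Varma et al. [21] treat binary Ising models with clustered dependence through the inverse covariance matrix. Their identifiability condition is $V\ge40.96\,\Delta^2$ times a conditioning factor.
- Anandkumar et al. [2] learn mixtures of Markov networks. They need alphabets larger than $k$, a rank condition on every edge, and one variable that is independent of all others given the class.
- Mazaheri et al. [16] generically identify the equivalence class of a mixture of Bayesian networks from order $\Delta^3\log k$ variables, which may be binary. Lee and Gu [14] study dependence with a shared block structure.

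These models are not all contained in ours. To our knowledge, the exact number of views was not known for an unknown graph of general degree.

## 3 Analysis of Unsupervised Risk Estimation with Dependent Views

We first define the degree of dependence and state the threshold. We then give a general estimation theorem, turn to the classical settings, and end with the PAC-Bayesian bound.

### 3.1 Degree of Dependence and Number of Views

**Definition 1 (Dependency graph).** A graph $\Gamma$ on $[V]$ is an *$\eta$-dependency graph* for $P$ if, for every class $j$ and all disjoint $E,F\subseteq[V]$ with no edge between them,
$$\mathrm{TV}\big(P_j^{E\cup F},\,P_j^E\otimes P_j^F\big)\le\eta.$$
For $\eta=0$ it is a *dependency graph*. The class $\mathcal D(V,\Delta)$ consists of the non-degenerate distributions with $V$ views that have some dependency graph of maximum degree at most $\Delta$.

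Adjacent views may be dependent in any way, and the graph is not given. We say that *risks of order $r$ are identifiable in $\mathcal D(V,\Delta)$* if the following holds for all view spaces and feature maps: two members of the class with the same marginal give the same optimistic risk to every loss of order $r$. Put
$$V^*(\Delta)=\begin{cases}4\Delta+3&\text{if }\Delta\text{ is even},\\ 4\Delta+1&\text{if }\Delta\text{ is odd}.\end{cases}$$

**Theorem 4.** *For all $k\ge2$, $\Delta\ge0$ and $r\ge1$, risks of order $r$ are identifiable in $\mathcal D(V,\Delta)$ if and only if*
$$V\ \ge\ \max\big\{V^*(\Delta),\ (2\Delta-3)r+5\big\}.\tag{2}$$
*Under (2), the marginal determines the laws of all $(x^T,y)$ with $|T|\le r$, up to one common permutation of the classes. If $V<V^*(\Delta)$, identifiability fails already for the average 0-1 loss of views whose accuracies are as close to one as desired.*

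*Proof.* Sufficiency rests on finding a triple of views that is independent under two competing explanations of the data. Necessity uses the fact that a graph and its complement are never both disconnected. See Appendix B. ∎

For $r\le2$, condition (2) is simply $V\ge V^*(\Delta)$. The degrees $0,1,2,3,4$ thus require $3,5,11,13,19$ views. This covers the Gibbs risk and the joint error in (1). When $\Delta\ge2$, no number of views suffices for all losses of order $r=V$.

The next result shows that the factor $4$ remains necessary if one asks only for a fixed accuracy. It also shows that adding views cannot compensate for $\eta$.

**Proposition 1.** *Fix $k$. In each case below there are two $\frac1{2k}$-conditioned distributions with the same marginal, whose optimistic risks for the average 0-1 loss differ as stated.*

1. *For $a>0$ and $1\le V\le(4-a)\Delta$: both lie in $\mathcal D(V,\Delta)$, and the difference is at least a positive number depending only on $a$ and $k$.*
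2. *For any $V$ and $\eta\in(0,1]$: the empty graph is an $\eta$-dependency graph for both, and the difference is at least $\eta/8$.*

*Proof.* See Appendix C. ∎

### 3.2 General Estimation Theorem

Below, $\kappa=(2k/\gamma)^c$ for a sufficiently large absolute constant $c$, and
$$\xi=12\eta+10\sqrt{\ln(V/\delta)/m}.$$

**Theorem 5.** *Let $V\ge V^*(\Delta)$ and $\delta\in(0,1)$. Let $P$ be $\gamma$-conditioned, with an unknown $\eta$-dependency graph of maximum degree at most $\Delta$. A randomized algorithm, given the unlabeled sample and $(\Delta,\gamma,\eta,\delta)$, returns $\hat p$ and invertible matrices $\hat M_1,\dots,\hat M_V$ with the following property. With probability at least $1-\delta/2$, there is a permutation $\sigma$ such that the parameters of $P^\sigma$ satisfy*
$$\|\hat p-p\|+\max_v\|\hat M_v-M_v\|\le\kappa\,\xi.$$
*The running time is polynomial in $m,V,k,1/\gamma$ and $\ln(1/\delta)$, with exponents that do not depend on $\Delta$.*

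*Proof.* Each triple of views generates candidates, and a counting test rejects the wrong ones. The graph is never learned, so no lower bound on the strength of its edges is needed. See Appendix D. ∎

### 3.3 Specialization to the Classical Settings

The first consequence is the estimator asked for in [20].

**Corollary 1.** *Under the assumptions of Theorem 5, let $L(x,y)=A(x)-\frac1V\sum_v\phi_v(x^v)_y$ with $|A|\le1$. Then $\tilde{\mathcal R}_P(L)$ can be estimated in polynomial time to error $\mathrm{poly}(k,1/\gamma)\,\xi$, with probability at least $1-\delta$. For $\eta=0$, error $\epsilon$ is reached with $\mathrm{poly}(k,1/\gamma)\ln(V/\delta)/\epsilon^2$ unlabeled examples.*

*Proof.* We have $\tilde{\mathcal R}_P(L)=\mathbb EA-\max_\sigma\frac1V\sum_{v,j}p_j(M_v)_{\sigma(j),j}$, which does not depend on the order of the classes. Estimate $\mathbb EA$ by its sample mean, using Hoeffding's inequality, and insert the output of Theorem 5. As in [20], the maximum is a bipartite matching problem. ∎

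Knowledge of the graph roughly halves the threshold. Sufficiency below is the usual argument with independent triples, as in [7].

**Corollary 2.** *If a dependency graph of maximum degree at most $\Delta$ is given, then risks of order one are identifiable for every such graph if and only if $V\ge2\Delta+3$.*

Dependence can also be described by a Markov network. Let the views be finite and $P$ strictly positive. Call $\Gamma$ a *Markov graph* if the law of $x^v$, given $y$ and all other views, depends only on $y$ and the neighbors of $v$. Say that $P$ has *full rank* if, for every $v$ and every value of the other views, these $k$ conditional laws are linearly independent. This includes the Ising models of [21, 5] in which every view is coupled to the label.

**Theorem 6.** *Among positive full-rank distributions with an unknown Markov graph of maximum degree at most $\Delta$, the marginal determines $P$ up to a permutation of the classes if $V\ge V^*(\Delta)$. This fails if $V\le2\Delta+2$.*

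*Proof.* Corollary 2 and Theorem 6 are proved in Appendix E. ∎

### 3.4 The PAC-Bayesian Target Bound

For a voter $h\in\mathcal H_v$ and another view $w$, define the corrected cross-view disagreement
$$\hat r_w(h)=\frac1m\sum_{i=1}^m\sum_{j=1}^k\ell\big(h(x_i^v),j\big)\,\big(\hat M_w^{-1}\phi_w(x_i^w)\big)_j.$$
View $w$ acts as a noisy label, and $\hat M_w^{-1}$ is the correction for label noise used by Natarajan et al. [18]. In the spirit of [5], we aggregate over the second view with a median:
$$\hat{\mathcal R}(\rho)=\mathop{\mathbb E}_{v\sim\rho}\ \mathop{\mathrm{median}}_{w\ne v}\ \mathop{\mathbb E}_{h\sim\mathcal Q_v}\hat r_w(h).$$

**Theorem 7.** *Assume the setting of Theorem 5 with $m\ge8$, and fix $\pi$ and the $\mathcal P_v$. With probability at least $1-\delta$, for the permutation $\sigma$ of Theorem 5 and simultaneously for all $\rho$ and all $\mathcal Q_v$,*
$$\big|\mathcal R_{P^\sigma}(G_\rho)-\hat{\mathcal R}(\rho)\big|\le\epsilon_1:=\kappa\,\xi+\frac{\sqrt k}\gamma\sqrt{\frac{2\big[\mathcal K+\ln(8V\sqrt m/\delta)\big]}m}.$$

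*Proof.* We add the second view and a sign to the two-level posterior, which linearizes the error of the median. See Appendix F. ∎

As in [20], $\sigma$ can be removed with a seed model. Suppose that the identity is the unique maximizer in the proof of Corollary 1, by a margin greater than twice the estimation error. The matching then names the classes correctly.

**Corollary 3.** *For binary voters and the 0-1 loss, let $\hat d(\rho)$ be the empirical disagreement and $\epsilon_2=\sqrt{(2\mathcal K+\ln(2\sqrt m/\delta))/(2m)}$. With probability at least $1-2\delta$, for all posteriors,*
$$\big|e_{P^\sigma}(\rho)-\hat{\mathcal R}(\rho)+\tfrac12\hat d(\rho)\big|\le\epsilon_1+\tfrac12\epsilon_2,\qquad \mathcal R_{P^\sigma}(B_\rho)\le1-\frac{\big(1-2\hat{\mathcal R}(\rho)-2\epsilon_1\big)_+^2}{1-2\hat d(\rho)+2\epsilon_2}.$$

*Proof.* As in [11], apply Theorem 1 to pairs of voters, with the product prior and posterior. Their divergence is $2\mathcal K$, so $|d_P(\rho)-\hat d(\rho)|\le\epsilon_2$. Combine this with Theorem 7 and (1). ∎

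## 4 Discussions and Conclusion

Theorem 3 requires independent views. Theorems 4 and 5 allow arbitrary dependence along an unknown graph, at an exactly determined cost in views. Theorem 2 needs no structural assumption but leaves $\lambda_\rho$ unknown. Under bounded dependence, Corollary 3 estimates the target joint error in $\lambda_\rho$ from unlabeled data.

Some limits should be noted. The question in [20] does not prescribe a measure of dependence. Our answer is exact for dependency graphs, whereas for Markov graphs it places the threshold only between $2\Delta+3$ and $V^*(\Delta)$. For general losses of order $r\ge2$, we prove identifiability but give no sample bound. We have not optimized the dependence on $k$ and $\gamma$, and we keep the assumption of [20] that every view is informative.

## A Mathematical Tools

Given two graphs $\Gamma,\Gamma'$ on $[V]$, call two distinct views *partners* if they are adjacent in neither graph.

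**Lemma 1.** *If $\Gamma,\Gamma'$ have maximum degree at most $\Delta$ and $V\ge V^*(\Delta)$, then:*

*(i) there are three views that are pairwise partners;*

*(ii) any two distinct views are partners or have a common partner.*

*Proof.* Every view has at least $V-1-2\Delta$ partners. If $u,v$ are not partners, their partners lie among the other $V-2$ views. Since $2(V-1-2\Delta)>V-2$, we get (ii).

For even $\Delta$, any view has at least $2\Delta+2$ partners. Each of these has at most $2\Delta$ neighbors in $\Gamma\cup\Gamma'$, so two of them are partners. This is Mantel's argument.

For odd $\Delta$, some view has at least $2\Delta+1$ partners. This is clear if $V\ge4\Delta+2$. If $V=4\Delta+1$, then $V\Delta$ is odd, so $\Gamma$ has a vertex of degree at most $\Delta-1$, and we take that vertex. Consider $2\Delta+1$ of its partners. If no two of them were partners, each would have exactly $\Delta$ neighbors among them in each graph. We would obtain a regular graph of odd degree on an odd number of vertices, which is impossible. ∎

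**Lemma 2.** *Let $\Gamma$ be a graph on a finite set $A$, with complement $\bar\Gamma$. Let $\mu,\nu$ be strictly positive product distributions on $[k]^A$. For all small $\varepsilon>0$, there is a strictly positive distribution $\alpha$ with dependency graph $\Gamma$ such that $\alpha'=(1-\varepsilon)\alpha+\varepsilon\nu$ has dependency graph $\bar\Gamma$. Moreover, $\alpha\to\mu$ as $\varepsilon\to0$.*

*Proof.* We use the coordinates of Drton and Richardson [6]. The functions $\mathbf 1[x^T=z]$, for $T\subseteq A$ and $z\in[k-1]^T$, form a basis of the functions on $[k]^A$. The numbers $\alpha[T,z]=\alpha(x^T=z)$, for $T\ne\emptyset$, can therefore be prescribed freely, and they determine a signed measure of mass one.

Suppose that these numbers factor over the connected components of $T$ in some graph, for every $T$. Then that graph is a dependency graph. Indeed, for sets $E,F$ with no edge between them, the expectation of each basis function of $x^{E\cup F}$ factors into its parts on $E$ and on $F$.

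Define $\alpha[T,z]$ by induction on $|T|$, with $\alpha'[T,z]=(1-\varepsilon)\alpha[T,z]+\varepsilon\nu[T,z]$.

- If $T$ is disconnected in $\Gamma$, set $\alpha[T,z]=\prod_J\alpha[J,z^J]$, over its $\Gamma$-components $J$.
- If $T$ is disconnected in $\bar\Gamma$, set $\alpha[T,z]=\big(\prod_J\alpha'[J,z^J]-\varepsilon\nu[T,z]\big)/(1-\varepsilon)$, over its $\bar\Gamma$-components $J$.
- Otherwise, set $\alpha[T,z]=\mu[T,z]$.

The complement of a disconnected graph is connected, so the first two cases never overlap. Both required factorizations thus hold. By induction, each coordinate is continuous in $\varepsilon$ and equals $\mu[T,z]$ at $\varepsilon=0$. Hence $\alpha\to\mu$, and $\alpha$ is positive for small $\varepsilon$. ∎

From now on, $a\lesssim b$ means $a\le(2k/\gamma)^cb$ for an absolute constant $c$. A quantity is *small* if it is below a sufficiently high fixed power of $\gamma/2k$. Parameters $\vartheta=(p,(M_v)_v)$ are *regular* if $\gamma/2\le p_j\le2$, and each $M_v$ has singular values at least $\gamma/2$ and columns of norm at most $2$. Let $\bar m_{vj}$ be the $j$-th column of $M_v$ with a coordinate $1$ appended, and put
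$$C_{uvw}(\vartheta)=\sum_jp_j\,\bar m_{uj}\otimes\bar m_{vj}\otimes\bar m_{wj}.$$
The next lemma is a version of the spectral method of [4, 3].

**Lemma 3.** *A polynomial-time procedure maps a tensor $\hat C$ and a vector $t\in[-1,1]^k$ to a pair $(\hat p,\hat M_c)$, with the following guarantee. Let $\vartheta$ be regular and $\|\hat C-C_{abc}(\vartheta)\|\le\tau$, with $\tau\ge0$ small. For uniform $t$, with probability at least $3/4$, the output is at distance $\lesssim\tau$ from $(p,M_c)$, up to a permutation.*

*Consequently, if two regular parameters both satisfy this inequality, their pairs $(p,M_c)$ are at distance $\lesssim\tau$, up to a permutation.*

*Proof.* Blocks and contractions of $C_{abc}(\vartheta)$ give $M_cp$, $M_aDM_b^\top$ and $M_aD\,\mathrm{diag}(M_c^\top t)M_b^\top$. The third multiplied by the inverse of the second is
$$N(t)=M_a\,\mathrm{diag}(M_c^\top t)\,M_a^{-1}.$$
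Let $\hat N(t)$ be computed in the same way from $\hat C$. By regularity, $\|\hat N(t)-N(t)\|\lesssim\tau$ for $t\in[-2,2]^k$.

Put $\omega=\gamma/(4k^3)$. Two columns of $M_c$ differ by at least $\gamma/\sqrt{2k}$ in some coordinate. Their inner products with $t$ are therefore within $\omega$ with probability at most $\omega\sqrt{2k}/\gamma$. By a union bound, with probability at least $3/4$ the entries of $M_c^\top t$ are $\omega$-separated. Replacing $t$ by $t+\frac\omega8e_i$ then preserves their order and leaves gaps of at least $\omega/2$.

Let $z_j(t)$ be the $j$-th smallest real part of an eigenvalue of $\hat N(t)$. By the Bauer–Fike theorem, these eigenvalues lie in discs of radius $\lesssim\tau$ around those of $N(t)$. At the $k+1$ vectors above the discs are disjoint, so by continuity each contains exactly one eigenvalue. Hence
$$(\hat M_c)_{ij}=\tfrac8\omega\big[z_j(t+\tfrac\omega8e_i)-z_j(t)\big]$$
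has error $\lesssim\tau$, once the columns of $M_c$ are sorted by their inner product with $t$. Applying $\hat M_c^{-1}$ to the estimate of $M_cp$ gives $\hat p$.

For the last claim, choose a vector $t$ that works for both parameters. ∎

## B Detailed Proof of Theorem 4

### B.1 Sufficiency

Assume (2). Let $P,P'\in\mathcal D(V,\Delta)$ have the same marginal, with dependency graphs $\Gamma,\Gamma'$.

**The matrices agree.** By Lemma 1(i), some triple $a,b,c$ is conditionally independent under both distributions, so their tensors $C_{abc}$ coincide. Both distributions are $\gamma$-conditioned for some $\gamma>0$. Lemma 3 with $\tau=0$ gives $p=p'$ and $M_c=M_c'$, after renaming the classes of $P'$. For partners $u,v$,
$$M_vDM_u^\top=\mathbb E\big[\phi_v\phi_u^\top\big]=M_v'D{M_u'}^{\top}.$$
Thus $M_u=M_u'$ implies $M_v=M_v'$. By Lemma 1(ii), all the matrices agree.

**Witnesses.** Call $w\notin T$ a *witness* for $T$ if $x^w$ is independent of $x^T$ given $y$ under both distributions. In that case, for every bounded $g$,
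$$\mathbb E\big[g(x^T)\phi_w(x^w)\big]=M_wD\,\Big(\int g\,dP_j^T\Big)_{j\in[k]},$$
and the same holds for $P'$. A witness therefore implies $P_j^T=P_j'^{\,T}$ for all $j$.

Suppose that this equality fails for some $T$, of minimal size $s\le r$. If $s=1$, any partner is a witness, so $s\ge2$.

Suppose that $T$ is disconnected in both graphs. Then $P_j^T=P_j^E\otimes P_j^F$ and $P_j'^{\,T}=P_j'^{\,E'}\otimes P_j'^{\,F'}$ for two proper bipartitions of $T$. By minimality, the two distributions agree on $E,F,E',F'$. Both laws on $T$ then equal the product of their common laws on $E\cap E'$, $E\cap F'$, $F\cap E'$ and $F\cap F'$, a contradiction. By symmetry, we may thus assume that $T$ is connected in $\Gamma$.

If $s=2$, then $T$ and its neighbors in $\Gamma\cup\Gamma'$ account for at most $2+2(2\Delta-1)=4\Delta<V$ views. Any other view is a witness.

Let $s\ge3$, which forces $\Delta\ge2$. Since $T$ contains at least $s-1$ edges of $\Gamma$, it has at most
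$$b=(\Delta-2)s+2$$
outside $\Gamma$-neighbors. Let $w\notin T$ be any other view, and let $J\cup\{w\}$ be its $\Gamma'$-component in $T\cup\{w\}$.

If $|J|\le s-2$, minimality gives $P_j'^{\,J\cup\{w\}}=P_j^{J\cup\{w\}}=P_j^J\otimes P_j^{\{w\}}$. Under $P'$, the block $J\cup\{w\}$ is also conditionally independent of $T\setminus J$. Hence $w$ is a witness.

It remains to count the views $w$ with $|J|\ge s-1$.

- If $T$ has a $\Gamma'$-component $T_0$ of size at least two, every such $w$ is $\Gamma'$-adjacent to $T_0$. Their number is at most $(\Delta-2)|T_0|+2\le b$.
- Otherwise, every such $w$ is $\Gamma'$-adjacent to at least $s-1$ members of $T$. Their number is at most $\lfloor s\Delta/(s-1)\rfloor$. For $\Delta\ge3$ this is at most $3\Delta/2\le3\Delta-4\le b$. For $\Delta=2$ and $s\ge4$ it equals $2=b$. For $\Delta=2$ and $s=3$ it equals $3$.

In the very last case, at most $3+2+3<11\le V$ views are excluded. In all other cases, at most $s+2b=(2\Delta-3)s+4<V$ are excluded. A witness therefore exists, which is a contradiction.

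### B.2 Necessity of $V\ge V^*(\Delta)$

Let every view take values in $[k]$, and let $\phi_v(x^v)=e_{x^v}$. For $\theta_v\in(0,1)$, define
$$\mu_j^v=\theta_v\delta_j+(1-\theta_v)\,\mathrm{Unif}[k],\qquad\mu_j^T=\bigotimes_{v\in T}\mu_j^v,\qquad L_0(x,y)=\frac1V\sum_v\mathbf 1[x^v\ne y].$$
The *base model* has uniform classes and conditional laws $\mu_j^{[V]}$. Its matrix $M_v$ has least singular value $\theta_v$, and each column has its strict maximum on the diagonal. Every distribution close enough to the base model is therefore non-degenerate, and the identity is its unique optimal permutation for $L_0$.

Put $n=2\Delta+1$ for even $\Delta$, and $n=2\Delta$ for odd $\Delta$, so that $V^*(\Delta)=2n+1$. There is a graph on $n$ vertices such that both it and its complement have maximum degree at most $\Delta$. For even $\Delta$, join the points of an $n$-cycle that are at distance at most $\Delta/2$. For odd $\Delta$, take $K_{\Delta,\Delta}$. Induced subgraphs keep this property.

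Let $V\le2n$. Split the views into sets $A,B$ with $n\ge|A|\ge|B|$, carrying such graphs $\Gamma_A,\Gamma_B$. Take $\theta_v=\theta_A$ on $A$ and $\theta_v=\theta_B$ on $B$, with any $0<\theta_B<\theta_A<1$. Lemma 2 provides distributions $\alpha$ and $\beta$ with dependency graphs $\Gamma_A$ and $\Gamma_B$, close to $\mu_1^A$ and $\mu_2^B$, such that
$$\alpha'=(1-\varepsilon)\alpha+\varepsilon\mu_2^A,\qquad\beta'=(1-\varepsilon)\beta+\varepsilon\mu_1^B$$
have dependency graphs $\bar\Gamma_A$ and $\bar\Gamma_B$.

We now apply to the two blocks the ambiguity of mixtures with two views [10]. With $q=2/(k(2-\varepsilon))$, set
$$\begin{aligned}P(\cdot,1)&=q(1-\varepsilon)\,\alpha\otimes\mu_1^B,&\qquad P(\cdot,2)&=q\,\mu_2^A\otimes\beta',\\ P'(\cdot,1)&=q\,\alpha'\otimes\mu_1^B,&P'(\cdot,2)&=q(1-\varepsilon)\,\mu_2^A\otimes\beta.\end{aligned}$$
The other classes are those of the base model. Then $P$ has dependency graph $\Gamma_A\cup\bar\Gamma_B$, and $P'$ has dependency graph $\bar\Gamma_A\cup\Gamma_B$. Both tend to the base model as $\varepsilon\to0$, so both lie in $\mathcal D(V,\Delta)$ for small $\varepsilon$.

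Expanding $\alpha'$ and $\beta'$ shows that $P'$ is obtained from $P$ by moving the measure $q\varepsilon\,\mu_2^A\otimes\mu_1^B$ from class 2 to class 1. The marginals are thus equal, whereas
$$\tilde{\mathcal R}_{P'}(L_0)-\tilde{\mathcal R}_P(L_0)=q\varepsilon\,\frac{|A|\theta_A-|B|\theta_B}V\ \ge\ \frac{q\varepsilon(\theta_A-\theta_B)}2>0.\tag{3}$$
The accuracies are as close to one as desired if $\theta_B$ is close to one and $\varepsilon$ is small.

### B.3 Necessity of $V\ge(2\Delta-3)r+5$

We may assume $V^*(\Delta)\le V\le(2\Delta-3)r+4$, which forces $\Delta\ge2$ and $r\ge3$. Let $T$ be a set of $s=\min(r,V)\ge3$ views, and place a path on it. A total of $b=(\Delta-2)s+2$ leaves can be attached to this path without exceeding degree $\Delta$. Split the remaining views into sets $W,W'$ of size at most $b$. Let $\Gamma$ be the path with leaves $W$, and $\Gamma'$ the path with leaves $W'$. All other vertices are isolated.

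Consider the signed measure
$$\zeta=\varepsilon\,(\delta_1-\delta_2)^{\otimes T}\otimes\mu_2^W\otimes\mu_1^{W'}.$$
Starting from the base model, obtain $P$ by adding $\zeta$ to class 1, and $P'$ by adding it to class 2. For small $\varepsilon$, these are distributions with the same marginal. The marginal of $\zeta$ vanishes on every set of views that does not contain $T$. In particular, $p$ and the $M_v$ are unchanged.

We check that $\Gamma$ is a dependency graph for $P$. Let $E,F$ have no $\Gamma$-edge between them. If $T\not\subseteq E\cup F$, then $P_1^{E\cup F}$ is a product measure. Otherwise the connected set $T$ lies in one of them, say $E$, and so $F\subseteq W'$. Since $P_1^{[V]}=P_1^{T\cup W}\otimes\mu_1^{W'}$, independence holds again. By symmetry, $\Gamma'$ is a dependency graph for $P'$.

Finally, take $L=L_0+t\,\mathbf 1[x^T=(1,\dots,1),\,y=1]$, which has order at most $r$. For small $t>0$ the identity remains optimal under both distributions, and $\tilde{\mathcal R}_P(L)-\tilde{\mathcal R}_{P'}(L)=t\varepsilon>0$. ∎

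## C Detailed Proof of Proposition 1

**Part 1.** Fix an even $\Delta_0$ with $(4\Delta_0+2)/(\Delta_0+1)>4-a$. Fix the pair of Appendix B.2 for degree $\Delta_0$ and $4\Delta_0+2$ views, with $\theta_A=0.9$, $\theta_B=0.8$, and $\varepsilon$ small enough for the required conditioning.

Let $N=\lfloor(\Delta+1)/(\Delta_0+1)\rfloor$. For all large $\Delta$, we have $V\le N(4\Delta_0+2)$. We can then form $V$ views from $\lceil V/2\rceil$ exact copies of views in $A$ and $\lfloor V/2\rfloor$ exact copies of views in $B$, using each original at most $N$ times. Join two copies if their originals are equal or adjacent. This gives a dependency graph of degree at most $N(\Delta_0+1)-1\le\Delta$. The conditioning and the lower bound in (3) are unchanged. The finitely many remaining pairs $(V,\Delta)$ are covered by Appendix B.2.

**Part 2.** Let $P$ be the base model with all $\theta_v=3/4$. Obtain $P'$ by replacing the label, with probability $\eta/3$, by an independent uniform label. Each conditional law of $P'$ is within $\eta/3$ of that of $P$ in total variation. Applying this on $E\cup F$, on $E$ and on $F$ shows that the empty graph is an $\eta$-dependency graph for $P'$.

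The matrices of $P'$ are those of a base model with $\theta'=\frac34(1-\eta/3)\ge\frac12$. The optimistic risk for parameter $\theta$ is $(1-\theta)(1-1/k)$, so the two risks differ by $\frac\eta4(1-1/k)\ge\eta/8$. ∎

## D Detailed Proof of Theorem 5

The algorithm always returns regular parameters, with uniform $\hat p$ and $\hat M_v=I$ as a default. If $\xi$ is not small, the claimed bound is then trivial. We therefore assume that $\xi$ is small. Let $\Gamma$ be the unknown graph, $\mathcal N(v)$ the set of neighbors of $v$, and $\vartheta^*$ the true parameters.

**Step 1: empirical agreements.** Put $\bar\phi_v=(\phi_v,1)$. For distinct views, let $\hat C_{uvw}$ be the sample mean of $\bar\phi_u\otimes\bar\phi_v\otimes\bar\phi_w$, and $\hat C_{uv}$ the sample mean of $\phi_u\phi_v^\top$. The latter is a block of the former.

Each summand of $\hat C_{uvw}$ has norm at most $2^{3/2}$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta/6$, all triples satisfy
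$$\|\hat C_{uvw}-\mathbb E\hat C_{uvw}\|\le2^{3/2}\,\frac{1+\sqrt{2\ln(V^3/\delta)}}{\sqrt m}\le10\sqrt{\frac{\ln(V/\delta)}m}.$$
We work on this event. The conditional law of a triple containing no edge is within $2\eta$ of the product of its marginals. Therefore
$$\|\hat C_{uvw}-C_{uvw}(\vartheta^*)\|\le\xi\quad\text{if }\{u,v,w\}\text{ contains no edge}.\tag{4}$$
Since $V\ge2\Delta+3$, every non-edge extends to such a triple. Thus
$$\|\hat C_{uv}-M_uDM_v^\top\|\le\xi\quad\text{if }uv\text{ is not an edge}.\tag{5}$$
Let $S_j$ be the covariance matrix between $\bar\phi_u$ and $\bar\phi_v$ given $y=j$. If $w$ is adjacent to neither $u$ nor $v$, we have in the same way
$$\Big\|\hat C_{uvw}-C_{uvw}(\vartheta^*)-\sum_jp_jS_j\otimes\bar m_{wj}\Big\|\le\xi.\tag{6}$$

**Step 2: candidates.** Draw $\lceil\log_4(3/\delta)\rceil$ uniform vectors $t$. For each of them and each triple $(a,b,c)$, obtain $(\hat p,\hat M_c)$ from Lemma 3, and put $\hat D=\mathrm{diag}(\hat p)$. Define first guesses and proposals by
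$$M_c^0=\hat M_c,\qquad M_w^0=\hat C_{wc}\hat M_c^{-\top}\hat D^{-1}\ \ (w\ne c),\qquad M_{v\leftarrow w}=\hat C_{vw}(M_w^0)^{-\top}\hat D^{-1}\ \ (w\ne v).$$
A run, or an individual proposal, is dropped if it requires inverting a matrix with a singular value below $(\gamma/2)^4$.

For each $v$, look for a proposal that has at least $2\Delta+1$ proposals for $v$, itself included, within distance $\tau_0$. If there is one, take it as the candidate's matrix for $v$. Otherwise take $M_v^0$.

We claim that, with probability at least $1-\delta/3$, some candidate is at distance $\lesssim\xi$ from $\vartheta^*$, up to a permutation. Fix a triple containing no edge. With that probability, Lemma 3 succeeds on it for one of the vectors $t$. By (5), $M_w^0$ then has error $\lesssim\xi$ for $w\notin\mathcal N(c)$. Likewise, $M_{v\leftarrow w}$ has error $\lesssim\xi$ for $w\notin\mathcal N(c)\cup\mathcal N(v)$. Call these proposals *accurate*, and let $\tau_0\lesssim\xi$ be twice their error bound.

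At most $2\Delta$ proposals for $v$ are not accurate. A selected proposal is thus within $\tau_0$ of an accurate one. If $v\notin\mathcal N(c)$, the fallback $M_v^0$ also has error $\lesssim\xi$. If $v\in\mathcal N(c)$, then at most $2\Delta-1$ indices $w\ne v$ lie in $\mathcal N(c)\cup\mathcal N(v)$. At least $V-2\Delta\ge2\Delta+1$ proposals are then accurate, and the fallback is not used. This proves the claim. We call this candidate *good*. It is regular because $\xi$ is small.

**Step 3: the test.** The *residual* of a candidate $\vartheta$ on a triple is $\|\hat C_{uvw}-C_{uvw}(\vartheta)\|$. Let $n_\tau(u,v)$ be the number of views $w\notin\{u,v\}$ for which this residual exceeds $\tau$.

By Step 2, we can fix $\tau_1\lesssim\xi$ so that a good candidate satisfies $\|C_{uvw}(\vartheta)-C_{uvw}(\vartheta^*)\|+\xi\le\tau_1$ on every triple. Put $\tau_2=\tau_1(1+2\sqrt{2k}/\gamma)$. All three tolerances depend only on $k,\gamma,\xi$. Call a pair
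$$\textit{flagged}\ \text{ if }\ n_{\tau_1}(u,v)\ge2\Delta+1,\qquad\textit{quiet}\ \text{ if }\ n_{\tau_2}(u,v)\le2\Delta-2.$$
A candidate *passes* if it is regular and the following two conditions hold:

- (a) the graph of flagged pairs has maximum degree at most $\Delta$;
- (b) every triple with residual above $\tau_1$ contains a flagged pair or a quiet pair.

The algorithm returns any candidate that passes. There are $O(V^3\ln(3/\delta))$ candidates, and each is built and tested with $O(V^3)$ operations on arrays of size $\mathrm{poly}(k)$.

**Step 4: a good candidate passes.** By (4), a triple with residual above $\tau_1$ contains an edge of $\Gamma$. A non-edge therefore has $n_{\tau_1}\le2\Delta$ and is not flagged, which gives (a). For (b), it suffices to show that every edge $uv$ is flagged or quiet.

At most $2\Delta-2$ other views are adjacent to $u$ or $v$. Call the remaining ones *remote*. There are at least $V-2\Delta\ge2\Delta+1$ of them. Put $g^2=\sum_jp_j^2\|S_j\|^2$. The matrix with columns $\bar m_{wj}$ has singular values in $[\gamma,\sqrt{2k}]$. By (6), for every remote $w$, the residual lies in
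$$\big[\gamma g-\tau_1,\ \sqrt{2k}\,g+\tau_1\big].$$
If $\gamma g>2\tau_1$, all these residuals exceed $\tau_1$, and $uv$ is flagged. Otherwise they are all at most $\tau_2$, and $uv$ is quiet.

**Step 5: every candidate that passes is accurate.** Let $\Gamma'$ be its graph of flagged pairs. By (a), Lemma 1 applies to $\Gamma,\Gamma'$.

We first show that some triple containing no $\Gamma$-edge has residual at most $\tau_2$. Suppose not, and take three pairwise partners. Their residual exceeds $\tau_2\ge\tau_1$ and none of their pairs is flagged. By (b), one of their pairs $uv$ is quiet. However, $uv$ is not a $\Gamma$-edge, so it extends to at least $V-2-2\Delta\ge2\Delta-1$ triples containing no $\Gamma$-edge. All of these have residual above $\tau_2$, so $uv$ is not quiet. This is a contradiction.

On the triple just found, (4) and Lemma 3 show that $\hat p$ and one matrix $\hat M_c$ have error $\lesssim\xi$, after a permutation of the classes.

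Now let $u,v$ be partners. Since $uv$ is not flagged and $V-2>2\Delta$, some triple containing $uv$ has residual at most $\tau_1$. Together with (5), this gives
$$\|\hat M_v\hat D\hat M_u^\top-M_vDM_u^\top\|\le\tau_1+\xi.$$
By regularity, an error $\lesssim\xi$ in $\hat M_u$ implies an error $\lesssim\xi$ in $\hat M_v$, with the same permutation. By Lemma 1(ii), every view is reached from $c$ in at most two such steps. The total failure probability is at most $\delta/6+\delta/3=\delta/2$. ∎

## E Detailed Proof of Corollary 2 and Theorem 6

**Corollary 2, sufficiency.** If $\Gamma=\Gamma'$ and $V\ge2\Delta+3$, every view has at least $V-1-\Delta\ge\Delta+2$ partners, two of which must be partners. Also $2(V-1-\Delta)>V-2$. Both conclusions of Lemma 1 thus hold, and the argument of Appendix B.1 applies with $r=1$.

**Necessity in both results.** Let $V\le2\Delta+2$, and use Appendix B.2 with $|A|,|B|\le\Delta+1$. Under both $P$ and $P'$, the two blocks are independent given $y$. The union of the complete graphs on $A$ and on $B$ is therefore a common dependency graph and a common Markov graph, of degree at most $\Delta$. For small $\varepsilon$, both distributions are positive and have full rank, by continuity from the base model.

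**Theorem 6, sufficiency.** We use the following case of Kruskal's theorem [12]. If a tensor is a sum of $k$ triple products, and each of the three families of factors is linearly independent, then these $k$ terms are unique up to order.

Let $P,P'$ have the same marginal, with Markov graphs $\Gamma,\Gamma'$. By Lemma 1(i), take pairwise partners $a,b,c$. Given $y$ and all other views, these three views are independent under both distributions. Apply Kruskal's theorem for each value of the other views. We obtain permutations $\sigma_x$, which do not depend on $x^a,x^b,x^c$, such that
$$P'(x,j)=P(x,\sigma_x(j)).$$

Let $W$ be the set of coordinates on which $\sigma_x$ depends, and suppose that $W\ne\emptyset$. Since $a\notin W$, Lemma 1(ii) gives partners $w\in W$ and $u\notin W$. As $\sigma_x$ does not depend on $x^u$,
$$P'(x^u=\cdot\mid x^{-u},y=j)=P(x^u=\cdot\mid x^{-u},y=\sigma_x(j)),$$
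where $x^{-u}$ denotes the other views. Choose $x,\tilde x$ that differ only at $w$, and $j$ with $\sigma_x(j)\ne\sigma_{\tilde x}(j)$. Under both distributions, the conditional laws of $x^u$ do not depend on $x^w$. The display then shows that two distinct classes give the same conditional law of $x^u$ under $P$. This contradicts full rank, so $\sigma_x$ is constant. ∎

## F Detailed Proof of Theorem 7

Work on the event of Theorem 5, and rename the estimated classes so that the columns of $\hat M_w$ match those of $M_w$. The loss of a voter $h\in\mathcal H_v$ on class $j$ is then $\ell(h(x^v),\sigma(j))$. Since $\sigma$ depends on the sample, we must control all permutations at once. For each permutation $\varsigma$, define
$$Z_{\varsigma,v,w,h}(x)=\sum_j\ell\big(h(x^v),\varsigma(j)\big)\,\big(M_w^{-1}\phi_w(x^w)\big)_j.$$
These functions do not depend on the sample, and they are bounded in absolute value by $b=\sqrt k/\gamma$.

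Apply Theorem 1, with confidence parameter $\delta/2$, to the functions $(1+sZ_{\varsigma,v,w,h}/b)/2$, where $s\in\{-1,1\}$. Under the prior, $v\sim\pi$, $h\sim\mathcal P_v$, and $\varsigma,w,s$ are uniform. We also work on this event, so the total failure probability is at most $\delta$.

Fix posteriors $\rho$ and $(\mathcal Q_v)_v$. Let $\hat a_{vw}$ and $a_{vw}$ be the empirical and true means of $\mathbb E_{h\sim\mathcal Q_v}Z_{\sigma,v,w,h}$. Let $R_v$ be the Gibbs risk of $\mathcal Q_v$ under $P^\sigma$.

We have $\mathbb E[M_w^{-1}\phi_w\mid y=j]=e_j$. By Definition 1, it follows that $|a_{vw}-R_v|\le2b\eta$ whenever $w\ne v$ is not adjacent to $v$. Moreover, for every $w\ne v$,
$$\Big|\mathop{\mathbb E}_{h\sim\mathcal Q_v}\hat r_w(h)-\hat a_{vw}\Big|\le\sqrt k\,\|\hat M_w^{-1}-M_w^{-1}\|\lesssim\xi.$$

Among the views $w\ne v$ not adjacent to $v$, let $w(v)$ maximize $|\hat a_{vw}-a_{vw}|$, and let $s(v)$ be the sign of this difference. These views form a strict majority of the $V-1$ other views, so the median lies between two of their values. Hence, for some $\xi'\lesssim\xi$,
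$$\big|\hat{\mathcal R}(\rho)-\mathcal R_{P^\sigma}(G_\rho)\big|\le\xi'+\mathop{\mathbb E}_{v\sim\rho}s(v)\big(\hat a_{v,w(v)}-a_{v,w(v)}\big).$$

Consider the posterior that draws $v\sim\rho$ and $h\sim\mathcal Q_v$, and sets $(\varsigma,w,s)=(\sigma,w(v),s(v))$. Its divergence from the prior is $\mathcal K+\ln(2V)+\ln k!$. By Theorem 1, the last expectation is at most
$$b\sqrt{\frac{2\big[\mathcal K+\ln(8V\sqrt m/\delta)\big]}m}+b\sqrt{\frac{2\ln k!}m}.$$
The second term is $\lesssim\xi$, so it is absorbed in $\kappa\xi$ together with $\xi'$. ∎
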